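# Autocovariance at All Lags for the Random Walk Metropolis–Hastings Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Spall obtained positive unit-lag covariance for a scalar random walk Metropolis–Hastings chain with a symmetric unimodal target, by an argument that uses a symmetric unimodal step. We keep the assumption on the step and allow any target of finite variance in any dimension. We prove that the autocorrelations $\rho_k$ of every linear statistic decrease and satisfy $\rho_k\ge\rho_1^k\ge(115/243)^k$ at every lag. The unit-lag constant $115/243$ is attained. For Gaussian, logistic and hyperbolic secant targets, positivity holds at every lag for all symmetric steps. Some such restriction is necessary: we construct a symmetric unimodal target on the line and a symmetric step density with a negative autocovariance.

## I. Introduction

The accuracy of a Markov chain Monte Carlo average depends on the autocorrelations of the chain at all lags. For the random walk Metropolis–Hastings (MH) algorithm, they have mostly been studied through diffusion limits [1] and numerical comparisons of proposals [2].

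Zhang and Spall [3, Theorem III.5] state that the unit-lag covariance is positive for a symmetric unimodal target on $\mathbb R$ and a symmetric step. Their proof also uses unimodality of the step, through their Lemma III.3. They leave more general targets and higher lags for future work. Fill and Janson [4] proved unit-lag positivity for all target and step densities on $\mathbb R^d$, assuming finite target variance. They obtained the sharp bound $\rho_1>1/9$ for spherically symmetric unimodal targets and symmetric steps, and they also treated even lags.

Odd lags are harder because the Markov operator can have negative spectrum. Baxendale [5, Lemma 3.1] and Rudolf and Ullrich [6] exclude negative spectrum for positive semidefinite proposals. This covers Gaussian steps, but not uniform steps or the bimodal designs of [2], [3].

This paper proves three results.

1. For unimodal steps and arbitrary targets, the autocorrelation is positive and decreasing at all lags, with the sharp bound $\rho_1\ge115/243$ (Theorem III.5).
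2. For a class of targets containing all those simulated in [3], positivity at all lags holds for every symmetric step (Theorem IV.1).
3. Under the hypotheses stated in [3, Theorem III.5] alone, positivity can fail at higher lags (Theorem V.3).

Section II fixes the setting. Sections III–V prove these results in order, and Section VI concludes.

## II. Preliminaries

### A. Metropolis–Hastings algorithm

Let $p$ be a probability density on $\mathbb R^d$. Let the step $Z$ have the same law as $-Z$; it need not have a density. From $x$, the chain proposes $x+Z$ and accepts with probability $\alpha(x,x+Z)=\min\{1,p(x+Z)/p(x)\}$. We always take $X_0\sim p$.

### B. Notation

The Markov operator $P$ is a self-adjoint contraction on $L^2(p)$. With $L=I-P$,

$$\langle g,Lg\rangle=\tfrac12\,\mathbb E\int\min\{p(x),p(x+Z)\}\,(g(x+Z)-g(x))^2\,dx. \tag{1}$$

We use two classical facts [7]. By Khintchine's theorem, a symmetric unimodal law on $\mathbb R$ is a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$. By Gauss's inequality, such a law satisfies $t^2\,\mathbb P(|X|>t)\le\frac49\mathbb EX^2$.

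We call the step *unimodal* if $\xi^\top Z$ is unimodal for every $\xi$. For $d=1$ this is the usual notion. Examples include symmetric densities with convex superlevel sets, and all spherically symmetric laws when $d\ge3$.

### C. Problem setup

Fix $c\ne0$ with $\sigma^2=\operatorname{Var}(c^\top X_0)<\infty$, and put $f(x)=c^\top x-\mathbb E\,c^\top X_0$. If $\mu$ is the spectral measure of $f/\sigma$ for $P$, then

$$\rho_k:=\operatorname{Corr}(c^\top X_0,c^\top X_k)=\int\lambda^k\,\mu(d\lambda).$$

## III. Main Results

The method is to compare the mean of a spectral measure with the lowest point of its support.

**Lemma III.1.** If a probability measure on $[-b,1]$ has mean $a\ge b\ge0$, then its $k$th moment is at least $a^k$ for all $k\ge1$.

*Proof.* Let $k\ge2$. The tangent $a^k+ka^{k-1}(\lambda-a)$ lies below $\lambda^k$ on $[0,1]$ by convexity. On $[-a,0]$ it is at most $-(k-1)a^k\le\lambda^k$. Integrate. ∎

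The next lemma adapts the level-set argument of [6].

**Lemma III.2.** For a unimodal step, $P\ge-\frac14I$.

*Proof.* We have $(\sin t)/t\ge-1/4$. Only $t\in[\pi,4]$ needs checking, and there $\sin t\ge\sin4>-\pi/4$. Khintchine's theorem then gives $\mathbb E\cos(\xi^\top Z)\ge-1/4$ for all $\xi$.

Put $g_t=g\,1_{\{p>t\}}$. By (1) and Plancherel's theorem,

$$\langle g,Lg\rangle\le\int_0^\infty\tfrac12\mathbb E\|g_t(\cdot+Z)-g_t\|_{L^2(dx)}^2\,dt\le\tfrac54\int_0^\infty\|g_t\|^2_{L^2(dx)}\,dt=\tfrac54\langle g,g\rangle.\qquad∎$$

**Lemma III.3.** For a unimodal step, $\|Lf\|^2\le\frac34\langle f,Lf\rangle$.

*Proof.* Let $Y=c^\top Z$ and $s>0$. If $Y$ is uniform on $[-a,a]$, then $\mathbb E(2sY-Y^2)_+$ equals $sa/2-a^2/6$ for $a\le2s$ and decreases for larger $a$. It is therefore at most $3s^2/8$. Mixing and symmetry extend this bound to our $Y$ and to all real $s$.

Fix $x$ and write $\alpha=\alpha(x,x+Z)\in[0,1]$. Then

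$$2s\,\mathbb E[\alpha Y]-\mathbb E[\alpha Y^2]\le\tfrac38s^2.$$

Taking $s=\frac83\mathbb E[\alpha Y]$ gives $(Lf(x))^2\le\frac38\mathbb E[\alpha Y^2]$. Integrate against $p$ and use (1). ∎

The sharp constant comes from the following extremal inequality.

**Lemma III.4.** For every density $q$ on $\mathbb R$ with finite second moment and every $a>0$,

$$\frac1{4a}\iint_{|x-y|<a}(x-y)^2\min\{q(x),q(y)\}\,dx\,dy\le\frac{128}{243}\int x^2q(x)\,dx.$$

*Proof.* Rescale so that $a=16/9$; then $a^2/6=128/243$. The left side is concave in $q$ and invariant under reflection, so we may assume that $q$ is even. For $x,y\ge0$, put

$$K(x,y)=(x-y)^21_{\{|x-y|<a\}}+(x+y)^21_{\{x+y<a\}}.$$

By decomposing $q$ into level sets, it suffices to prove

$$\mathcal D(S):=\iint_{S\times S}K-\frac{2a^3}3\int_Sx^2\,dx\le0$$

for $S\subset[0,\infty)$ with $\int_Sx^2dx<\infty$. Define

$$\Lambda(x)=2\int_0^xK(x,y)\,dy-\tfrac23a^3x^2=\tfrac23\big(\min\{2x,a\}^3-a^3x^2\big).$$

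Since $\Lambda\le0$ on $[1,\infty)$, deleting $S\cap(1,\infty)$ does not decrease $\mathcal D$. So let $S\subset[0,1]$. If $|S|\le a^3/6$, the bound $K\le2(x^2+y^2)$ gives $\mathcal D(S)\le0$.

Suppose instead that $|S|>a^3/6$. For $x<7/9$ and $y\le1$ we have $K=2(x^2+y^2)$, so $2\int_SK(x,y)\,dy\ge\frac23a^3x^2$. Adjoining $[0,7/9]$ to $S$ therefore does not decrease $\mathcal D$.

Adjoining the rest of $[0,1]$ then changes $\mathcal D$ by at least the integral of $\Lambda$ over the added set. This is nonnegative, because $a^3<56/9$ implies $\Lambda\ge0$ on $[7/9,1]$. Hence

$$\mathcal D(S)\le\mathcal D([0,1])=\int_0^1\Lambda=\tfrac23a^3\big(\tfrac23-\tfrac{3a}8\big)=0.\qquad∎$$

These four lemmas yield the main theorem.

**Theorem III.5.** Let $p$ be any density on $\mathbb R^d$, let $c\ne0$ satisfy $\operatorname{Var}(c^\top X_0)<\infty$, and let the step be symmetric and unimodal. Then, for every $k\ge1$,

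$$\rho_k\ \ge\ \rho_1^k\ \ge\ \Big(\frac{115}{243}\Big)^k,\qquad \rho_k-\rho_{k+1}\ \ge\ 4^{-k}(1-\rho_1).$$

The value $\rho_1=115/243$ is attained by the uniform target on $[-1,1]$ with the uniform step on $[-16/9,16/9]$.

*Proof.* Let $q$ be the density of $f(X_0)$. Integrating over the hyperplanes on which $f$ is constant gives

$$\int\min\{p(x),p(x+z)\}\,dx\le\int\min\{q(s),q(s+c^\top z)\}\,ds.$$

Now (1), Khintchine's theorem and Lemma III.4 give $1-\rho_1\le128/243$. In particular $\rho_1>1/4$, so Lemmas III.1 and III.2 give $\rho_k\ge\rho_1^k$.

If $\rho_1=1$, all $\rho_k$ equal $1$. Otherwise $(1-\lambda)\mu(d\lambda)/(1-\rho_1)$ is a probability measure on $[-1/4,1]$. By Lemma III.3, its mean is $1-\|Lf\|^2/\langle f,Lf\rangle\ge1/4$. Its $k$th moment is $(\rho_k-\rho_{k+1})/(1-\rho_1)$, and Lemma III.1 applies again.

In the stated example, $\sigma^2=1/3$ and $\langle f,Lf\rangle=\frac12\mathbb E[Z^2(1-|Z|/2)]=128/729$. ∎

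Thus the autocorrelations decrease strictly unless $c^\top X_t$ never changes. Also $1+2\sum_{k\ge1}\rho_k\ge179/64$. For every target, a unimodal step therefore gives an effective sample size for the mean of at most $64/179$ of the run length.

## IV. General Proposal Designs

The designs recommended in [2], [3] are bimodal. They can be covered by an assumption on the target.

**Theorem IV.1.** Let $d=1$, and let $p$ be a log-concave scale mixture of centered Gaussian densities. For every symmetric step and every $k\ge1$, we have $\rho_k\ge\rho_1^k\ge9^{-k}$.

*Proof.* Let $W$ be standard normal. We first show that

$$2t^2\,\mathbb P(|W|>t)\le1-e^{-2t^2},\qquad t\ge0. \tag{2}$$

For $t\ge1.1$, the right side exceeds $8/9$ and Gauss's inequality applies. The function $t^2+\log\mathbb P(|W|>t)$ has second derivative $1+\operatorname{Var}(W\mid W>t)>0$. It vanishes at $0$, and it is negative at $1.1$ because $\mathbb P(|W|>1.1)<0.28<e^{-1.21}$. So $\mathbb P(|W|>t)\le e^{-t^2}$ on $[0,1.1]$, and (2) follows there from $t^2\le\sinh t^2$.

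Write $X_0=SW$ with $S>0$ independent of $W$. Oppositely monotone functions of $S$ have nonpositive covariance, so

$$\frac{p(z)}{p(0)}=\frac{\mathbb E[S^{-1}e^{-z^2/2S^2}]}{\mathbb E[S^{-1}]}\le\mathbb E\,e^{-z^2/2S^2}.$$

The same covariance inequality, followed by (2), gives

$$\sigma^2\Big(1-\frac{p(z)}{p(0)}\Big)\ge\mathbb E\big[S^2(1-e^{-z^2/2S^2})\big]\ge\frac{z^2}2\,\mathbb P\big(|X_0|>|z|/2\big).$$

By (1), the last expression averages to $\sigma^2(1-\rho_1)$ over $z=Z$, as in [3]. Hence $\rho_1\ge b:=\mathbb E[p(Z)/p(0)]$. Gauss's inequality also gives $\rho_1\ge1/9$, as in [4].

By log-concavity, a step of length $z$ away from the origin is accepted with probability at most $p(z)/p(0)$. Every state therefore has acceptance probability at most $(1+b)/2$. Using $(g(y)-g(x))^2\le2g(x)^2+2g(y)^2$ in (1) gives $P\ge-bI$. Lemma III.1 completes the proof. ∎

Besides the Gaussian, the theorem covers $p\propto\operatorname{sech}^\alpha x$ for all $\alpha>0$, which includes the logistic law up to scale. These densities are log-concave. The product formula for $\cosh$ shows that $\operatorname{sech}^\alpha\sqrt s$ is completely monotone, so they are Gaussian mixtures by Bernstein's theorem.

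## V. Negative Autocovariance for a Symmetric Unimodal Target

We now show that unimodality of the step cannot be dropped from Theorem III.5, even for the targets of [3].

The target will be almost uniform on a long interval, and most steps will be $\pm1$. The chain then has modes near $+1$ and $-1$ with almost equal decay rates. Rare additional steps break the tie in favor of a negative mode. The edges of the target are tuned so that all slower positive modes are exactly orthogonal to $f(x)=x$. We use standard facts about Riesz projections and strong resolvent convergence [8].

### A. Construction

Let $N\ge9$ be a power of $3$, let $D>0$ and $0<\kappa\le1$, and let $n\in\mathbb Z+\frac12$ be large. Let $b$ be Lipschitz and $1$-periodic, with $|b|\le1$ and $b'\le1$. The unnormalized target

$$p(x)=\min\big\{1,\ \big(n+\tfrac12+b(|x|-n)-|x|\big)_+\big\} \tag{3}$$

is continuous, symmetric and unimodal.

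Let $L_w$ be the operator $L$ for steps $\pm w$. Put

$$w_0=\tfrac{13}3,\qquad w_1=w_0+\tfrac1N,\qquad\mathcal W=\{w_0+\tfrac iN: i\in\mathbb Z,\ |i|<\tfrac N6\},$$

$$\gamma=1-\cos\tfrac\pi{2n},\qquad\Delta=D+N^{3/2}(1-\cos4\pi w_1),$$

$$A^+=\frac1\gamma L_1+\frac23\Big(1-\frac\Delta n\Big)L_{w_0}+\frac{N^{3/2}}nL_{w_1}+\frac\kappa{n|\mathcal W|}\sum_{w\in\mathcal W}L_w.$$

Choose step lengths with probabilities proportional to these coefficients, and let $\nu$ be the sum of the coefficients. Then $A^+=\nu(I-P)$. Replacing each $L_w$ by $2-L_w$ gives $A^-=\nu(I+P)$. Our goal is to find $\zeta_*$ with the following property.

> **(★)** The spectral measure of $f$ gives $(-\infty,1+\zeta_*/n)$ zero mass for $A^+$ and positive mass for $A^-$.

The spectrum of $A^\pm$ near $1$ will be described by operators $H^\pm$ in the variable $\theta=x-n$. Write $\langle\cdot\rangle$ for the average over $\theta$ modulo $1$, and put

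$$b_\pm(\theta)=b(\pm\theta),\qquad\ell=b_++b_-,\qquad m=\tfrac12(b_+-b_-).$$

Let $\tau_w$ average the shifts by $\pm w$, and let $R$ average $\tau_w$ over $w\in\mathcal W$. Let $Q$ average the shifts by $0,\frac13,\frac23$.

Split a $1$-periodic function as $\psi=u+e$ with $u=Q\psi$. Define the symmetric operator $V$ by

$$\langle\psi V\psi\rangle=-\langle\ell u^2\rangle-2\sqrt2\langle mue\rangle-\tfrac12\langle\ell e^2\rangle+\tfrac16\big\langle(b_+(\cdot+w_0)+b_--w_0)(e(\cdot+w_0)-e)^2\big\rangle, \tag{4}$$

and set

$$H_0=N^{3/2}(1-\tau_{w_1})-\Delta(1-Q),\qquad U=\kappa(1-R)+V,\qquad H^+=H_0+U.$$

Let $\Pi$ and $\Pi_0$ be the spectral projections of $H^+$ and $H_0$ for $(-\infty,-D/2)$, and put

$$F=Qm-2^{-1/2}\,\Pi_0\Pi H^+1.$$

Next, let $t_\pm$ be the fractional part of $\frac12+b_\pm\mp\theta$, and put

$$\tilde b_\pm=b_\pm-\frac{2t_\pm(1-t_\pm)}{3-2t_\pm},\qquad\tilde\ell=\tilde b_++\tilde b_-.$$

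On functions with $u(\theta+\frac13)=-u(\theta)$, define

$$H^-u=N^{3/2}(1+\tau_{w_1})u+\kappa(1+R)u-(Q\tilde\ell)\,u.$$

Extend $\chi(t)=(3-4t)/(3-2t)$ from $[0,1]$ by $\chi(t+1)=-\chi(t)$. Let $h$ be the orthogonal projection of $\chi(\frac12+b_+-\theta)+\chi(\frac12+b_-+\theta)$ onto the space on which $H^-$ acts.

All these operators act separately on the *fibers* $\theta\in\vartheta+N^{-1}\mathbb Z$. On a fiber, $\langle\cdot\rangle$ is an average over $N$ points. The *Wiener norm* is the sum of the absolute values of the Fourier coefficients. Restriction to a fiber does not increase it.

### B. Choice of the parameters

**Lemma V.1.** There are $D,\kappa,N$, a number $\zeta_*>-D/2$, and a periodic $b\in C^1$ with $|b|<3/4$ and $b'<1$, such that:

(a) On every fiber, $H^+$ has no eigenvalue in $[-D/2,\zeta_*]$, and $\Pi_0$ is injective on $\operatorname{Ran}\Pi$.

(b) $F=0$. On any fiber, replace $b_\pm$ by $b_\pm\pm g$, where $g\in\operatorname{Ran}(Q+\Pi_0)$ is real with Wiener norm at most $1/4$. Then $g\mapsto g-F$ is $\frac12$-Lipschitz in that norm.

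(c) The spectral measure of $h$ for $H^-$ gives positive mass to $(-\infty,\zeta_*)$.

*Proof.* **Step 1: a family of profiles.** For $|\beta|\le1$, let $\omega_\beta$ be the probability density on $(-\frac12,\frac12)$ proportional to $(\cos\pi s)^{-2/3}+\beta(\cos\pi s)^{4/3}$. The function $B=\omega_\beta*1_{[-1/2,1/2]}$ is even, is supported on $[-1,1]$, and decreases strictly from $1$ to $0$ on $[0,1]$.

Put $T(\theta)=1$ for $\theta\le0$ and $T(\theta)=2\int_{3\theta}^\infty B$ for $\theta\ge0$. Define $b_\beta=T+\theta-\frac12$ on $[-\frac12,\frac12]$ and extend it periodically. These functions are uniformly Lipschitz, with $|b_\beta|\le\frac12$ and $b_\beta'\le1$.

For $b=b_\beta$, we have $m'=1-3B(3\theta)$ on $[-\frac12,\frac12]$. Hence, for $j\ne0$, the coefficient $\hat m(j)$ is a nonzero multiple of $\sin(\pi j/3)\,\hat\omega_\beta(j/3)$. Recall [9, Eq. 5.12.5] that, for $a>-1$,

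$$\int_{-1/2}^{1/2}(\cos\pi s)^a\cos(2\pi\xi s)\,ds=\frac{\Gamma(a+1)}{2^a\,\Gamma(1+\frac a2+\xi)\,\Gamma(1+\frac a2-\xi)}.$$

It follows that

$$\hat m(j)=0\quad\text{for }j\in3\mathbb Z\text{ and for }|j|=5,8,11,\dots \tag{5}$$

It also follows that the coefficient of $\sin4\pi\theta$ in $m$ has opposite signs at $\beta=\pm1$.

On $[0,\frac13]$, the function $Q\ell=\frac13(T(\theta)+T(\frac13-\theta))$ is strictly convex and equals $\frac13$ at both ends. So $\frac13-Q\ell$ is at least a positive constant times $\operatorname{dist}(\theta,\frac13\mathbb Z)$, uniformly in $\beta$.

The function $v=Q(m\sin4\pi\theta)$ is Lipschitz and $\frac13$-periodic. Since $m(\frac13)=-\frac16$, we have $v_0:=v(0)=\sqrt3/18$. Thus, for an absolute constant $C_1$,

$$(1-v/v_0)^2\le C_1\big(\tfrac13-Q\ell\big). \tag{6}$$

**Step 2: choice of $D$.** For $\delta\ge0$, use the algebra norm $\|g\|_\delta=\sum_j(1+\delta|j|)|\hat g(j)|$. The Lipschitz bound gives $\|b_\beta\|_0\le C_2$ for an absolute constant $C_2$.

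On the set $\|b_\pm\|_\delta\le C_2+2$, the operator norm of $U$ and its Lipschitz constant in $b_\pm$ are at most an absolute constant $C_3$. This holds for $\|\cdot\|_\delta$, in $L^2$, and on each fiber. The same is true of the estimates in the rest of this step.

The Fourier multiplier of $H_0$ is nonnegative on $3\mathbb Z$. For $j\notin3\mathbb Z$ it equals

$$-D+N^{3/2}(\cos4\pi w_1-\cos2\pi jw_1).$$

The integer $Nw_1$ is prime to $N$, and $\cos4\pi w_1\to-\frac12$. So this multiplier equals $-D$ when $j\equiv\pm2\pmod N$, and otherwise differs from $-D$ by at least a constant times $\sqrt N$. For fixed $j$, as $N\to\infty$, the multiplier of $H_0$ tends to

$$0\ \ (j\in3\mathbb Z),\qquad+\infty\ \ (|j|=1,4,7,\dots),\qquad-\infty\ \ (|j|=5,8,11,\dots). \tag{7}$$

For $D>4C_3$ and large $N$, put $G=(\zeta-H_0)^{-1}$. Then

$$\Pi-\Pi_0=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=-D/2}\ \sum_{k\ge1}G(UG)^k\,d\zeta. \tag{8}$$

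On this line $\|G\|\le|\zeta|^{-1}$. So the norm of (8) and its Lipschitz constant in $b_\pm$ are $O(1/D)$. Since $H^+1=-Q\ell-\sqrt2(1-Q)m$,

$$F=(Q+\Pi_0)m-2^{-1/2}\,\Pi_0(\Pi-\Pi_0)H^+1. \tag{9}$$

Fix $D>4C_3+2$ large enough for three conditions to hold:

- $\|\Pi-\Pi_0\|<1$.
- The last term of (9) is $\frac12$-Lipschitz in the perturbation $g$.
- The norm of that term is less than half the modulus of each of the two sine coefficients in Step 1.

This gives the injectivity in (a), the Lipschitz bound in (b), and $\operatorname{rank}\Pi=\operatorname{rank}\Pi_0$ on each fiber.

**Step 3: a lower bound for $H^+$.** Put

$$\eta=\frac1{2D},\qquad\kappa=\min\Big\{1,\frac1{2C_1},\eta v_0^2\Big\},\qquad\zeta_0=\kappa-\tfrac13.$$

Take $b=b_\beta$ and work on one fiber. Let $X=H^+-\zeta_0$, and let $E$ project onto the frequencies $\pm2$. Consider the functions

$$\psi=u+\eta EXu+e_a,$$

where $u\in\operatorname{Ran}Q$ and $e_a\in\operatorname{Ran}(1-Q-\Pi_0)$. They form a subspace of codimension $\operatorname{rank}\Pi_0$.

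The multiplier of $H_0$ on $e_a$ is at least a constant times $\sqrt N$, and only $U$ couples $e_a$ to the other two terms. So the terms of $\langle\psi X\psi\rangle$ involving $e_a$ total at least $-O(N^{-1/2})\langle\psi^2\rangle$.

We also have $Ru=\langle u\rangle$, $EXu=-\sqrt2E(mu)$, and $EXE\ge-\eta^{-1}E$. The remaining terms therefore total at least

$$\langle uXu\rangle+\eta\langle(EXu)^2\rangle\ge\big\langle(\tfrac13-Q\ell)u^2\big\rangle-\kappa\langle u\rangle^2+2\eta\langle uv\rangle^2.$$

This is nonnegative by (6), because

$$\langle u\rangle^2\le2\langle(1-v/v_0)^2u^2\rangle+2\langle uv\rangle^2/v_0^2.$$

By the min–max principle and the equality of ranks, $H^+$ has no eigenvalue in $[-D/2,\zeta_0-O(N^{-1/2}))$, uniformly over fibers.

**Step 4: a lower eigenvalue for $H^-$.** As $N\to\infty$, $H^-$ converges in the strong resolvent sense to

$$H^-_\infty u=(\kappa-Q\tilde\ell)u-3\kappa\int_{-1/6}^{1/6}u(\cdot+s)\,ds.$$

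Take $b=b_\beta$. Then $\kappa-Q\tilde\ell$ is even and Lipschitz, and attains its minimum $\zeta_0$ at $0$.

Identify even functions $u$ with their restrictions to $(0,\frac16)$. The integral term becomes the compact operator $u\mapsto-6\kappa\int_0^{1/6-\theta}u$. For $u=(\theta+\varepsilon)^{-1}1_{(0,1/12)}$ and small $\varepsilon$,

$$\int u(H_\infty^--\zeta_0)u\le C\int u-6\kappa\Big(\int u\Big)^2<0.$$

So there is a lowest eigenvalue $\zeta_1\in[-\frac13,\zeta_0)$ on even functions. Its eigenfunction $u$ can be taken nonnegative on $(0,\frac16)$, since replacing $u$ by $|u|$ there does not increase the form. Using the symmetries of $u$,

$$\langle uh\rangle=2\int_{-1/2}^{1/2}u\,\chi(T)\,d\theta=2\int_0^{1/6}u(\theta)\big[\chi(T(\theta))-\chi(T(\tfrac13-\theta))\big]d\theta<0.$$

The sign holds because $T$ decreases strictly on $[0,\frac13]$ and $\chi$ decreases strictly on $[0,1]$.

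**Step 5: solving $F=0$.** Let $b_{\beta,l}$ be the Fejér mean of $b_\beta$ of degree $l\ge3$. It satisfies (5), $|b_{\beta,l}|\le\frac12$ and $b'_{\beta,l}<1$. Choose $\delta=\delta(l)>0$ so that $\|b_{\beta,l}\|_\delta\le C_2+1$ for all $\beta$.

Take $b=b_{\beta,l}$ and let $N\to\infty$. The operators $G$, $U$ and $\Pi_0$ converge strongly for $\|\cdot\|_\delta$. By (7), the limit of $G$ retains only the frequencies $3\mathbb Z\cup\{\pm2\}$. The limit of $\Pi_0$ retains only $\pm2,\pm5,\pm8,\dots$. By (5), (8), (9) and dominated convergence, $F$ tends to a function with frequencies $\pm2$ only.

The function $F$ is real and odd, because $H^+$ commutes with $(u,e)\mapsto(u(-\cdot),-e(-\cdot))$. Its limit is therefore $a_l(\beta)\sin4\pi\theta$. The coefficient $a_l$ is continuous and, by the choice of $D$, changes sign. Choose a zero $\beta_l$.

Now apply the contraction $g\mapsto g-F$, with $b=b_{\beta_l,l}+g$, to real odd $g\in\operatorname{Ran}\Pi_0$ with $\|g\|_\delta\le\frac14$. For large $N$ it has a fixed point, at which $F=0$. This fixed point tends to $0$ in $\|\cdot\|_\delta$, hence in $C^1$. So $|b|<\frac34$ and $b'<1$ for large $N$.

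Pass to a subsequence along which $\beta_l\to\beta_*$, and fix $\zeta_*\in(\zeta_1(\beta_*),\zeta_0)$. Taking $l$ large and then $N$ large makes $b$ uniformly as close to $b_{\beta_*}$ as we wish. Step 3 and Weyl's eigenvalue inequality give (a). Step 4 and weak convergence of spectral measures give (c). ∎

### C. Passage to the chain

Fix $D,\kappa,N$ as in Lemma V.1, and let $n\to\infty$. The chain splits over the cosets $n+\vartheta+N^{-1}\mathbb Z$. Each coset consists of $N$ *lines* of spacing $1$. On a line, the weights $p$ equal $1$ except at one last site at each end, where the weight is $t_\pm$.

Treat $\vartheta\in[0,1]$ and the $2N$ values of $b_\pm$ as free parameters, with $|b_\pm|\le1$ and Wiener norms at most $C_2+2$. This convex set is a finite union of closed convex cells. On each cell, the last sites have fixed indices and the weights $t_\pm\in[0,1]$ are affine. We retain a last site when its weight is zero; no other site then leads to it.

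No step joins two last sites, because all steps other than $\pm1$ have length greater than $4$. Hence $A^\pm$ is affine in the parameters on each cell. It extends to complex parameters and remains symmetric for the bilinear form

$$M(\varphi,\varphi')=\frac1{2nN}\sum_xp(x)\varphi(x)\varphi'(x).$$

We view functions on a coset as functions of $(y,\theta)=(x/n,x-n)$. Their limits will be functions on $|y|\le1$ with $\Phi(y,\theta+1)=\pm\Phi(y,\theta)$. On these, define

$$A_\infty^\pm=-\frac4{\pi^2}\partial_y^2+\frac23(1\mp\tau_{w_0}),$$

with Neumann conditions for $+$ and Dirichlet conditions for $-$. The eigenvalues are nonnegative integers, and $\ker A^+_\infty=\operatorname{Ran}Q$. The eigenspace at $1$ is the range of the isometry $J$, for the normalized measure, given by

$$J(u+e)=\sqrt2\,u\sin\tfrac{\pi y}2+e\quad(+),\qquad Ju=\sqrt2\,u\cos\tfrac{\pi y}2\quad(-).$$

**Lemma V.2.** Let the parameters converge in a small complex neighborhood of a cell. Let $q_n$ be uniformly bounded and converge to $q$ locally uniformly in $|y|<1$. Suppose $z_n\to z\notin\{0,1,2,\dots\}$ and $\zeta_n\to\zeta\notin\operatorname{spec}H^\pm$. Then, uniformly,

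$$(z_n-A^\pm)^{-1}q_n\to(z-A^\pm_\infty)^{-1}q, \tag{10}$$

$$n^{-1}(1+\zeta_n/n-A^\pm)^{-1}q_n\to J(\zeta-H^\pm)^{-1}J^*q. \tag{11}$$

For large $n$, the operators on the left exist and are uniformly bounded in the maximum norm. Moreover, eigenvalues of $A^\pm$ that tend to $1$ are $1+O(1/n)$.

*Proof.* **Compactness.** Suppose $\varphi_n$ and $A^\pm\varphi_n$ are uniformly bounded. In the minus case, multiply by alternating signs along each line. Second differences along a line are then $O(n^{-2})$.

Label the last three sites at one end $-1,0,1$, with $1$ the last. Up to $O(n^{-2})$, the last two rows give

$$\begin{aligned}
&\varphi(1)=\varphi(0)=\varphi(-1)&&(+),\\
&\varphi(1)=\tfrac13\varphi(0),\qquad\varphi(0)=\tfrac3{6-4t}\big(\varphi(-1)-\varphi(0)\big)&&(-).
\end{aligned} \tag{12}$$

By Arzelà–Ascoli, a subsequence converges uniformly to some $\Phi$. Its rescaled first differences, last sites excluded, also converge uniformly. The limit satisfies the stated boundary conditions, and $A^\pm\varphi_n\to A_\infty^\pm\Phi$ weakly.

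**Approximate eigenvectors.** We construct $J_n\psi\to J\psi$ such that $r_n=n(A^\pm-1)J_n\psi$ satisfies $\sum_x|r_n(x)|=O(n)$ and

$$M(\varphi_n,r_n)\to\langle\psi'H^\pm\psi\rangle\quad\text{whenever }\varphi_n\to J\psi'\text{ uniformly}. \tag{13}$$

Given the bound on $r_n$, it is enough to check (13) for $\varphi_n=J_n\psi'$. The terms of $A^\pm$ with a factor $1/n$ contribute bounded functions to $r_n$. Their interior limits give the terms of $H^\pm$ other than $V$ and $-Q\tilde\ell$. We now treat the remaining terms.

In the plus case, take $J_n\psi=\sqrt2\,u\sin(\pi x/2n)+e$. On the sine term, $L_{w_0}$ gives $O(n^{-2})$. The operator $\gamma^{-1}L_1-1$ gives zero, except for bounded values at the last two sites of each end.

Sum along a line, starting from a site $x_*$ of weight $1$ at bounded distance from the right end and before its last two sites. Telescoping gives

$$\sum_{x\ge x_*}p\,\gamma^{-1}L_1\sin\tfrac{\pi x}{2n}=n-x_*+\tfrac12+o(1),\qquad\sum_{x\ge x_*}p\sin\tfrac{\pi x}{2n}=n+b_+-x_*+\tfrac12+o(1).$$

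The weighted sums at the two ends thus tend to $\mp\sqrt2\,b_\pm u$. Pairing them with the boundary values $\pm\sqrt2\,u'+e'$ gives $-\langle\ell uu'\rangle-\sqrt2\langle mue'\rangle$.

For the term $e$, we have $L_1e=0$, and $\frac23L_{w_0}e-e$ is bounded and supported on $O(1)$ sites. Its pairing with the sine term follows from symmetry. Its pairing with $e'$ follows from the line sums

$$\sum p=2n+\ell,\qquad\sum p(x)p(x+w_0)=2n+b_+(\theta+w_0)+b_--w_0,$$

where $p(x)p(x+w_0)$ is the edge weight in (1). Together these give (4).

In the minus case, take

$$J_nu=\sqrt2\,u\cos\frac{\pi\big(x-(\tilde b_+-\tilde b_-)/2\big)}{2n+\tilde\ell},$$

except that each last site receives $-\frac13$ times the value of its neighbor. The cosine vanishes at distance $3/(6-4t)$ beyond that neighbor, so the last two rows of $(2-L_1)J_nu$ are $O(n^{-3})$. In all other rows,

$$\big(\gamma^{-1}(2-L_1)-1\big)J_nu=-(\tilde\ell/n)J_nu+O(n^{-2}).$$

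Finally, $J_nu(x)+J_nu(x+w_0)=O(1/n)$, and $J_nu=O(1/n)$ near the ends. Hence $(2-L_{w_0})J_nu=O(1/n)$. Its pairing with $J_nu'$ is an average of products of two such quantities, so it is $O(n^{-2})$. This proves (13).

**Resolvents.** Suppose a bounded sequence $\varphi_n$ solves $(1+\zeta_n/n-A^\pm)\varphi_n=q_n/n$. By compactness, its limit points have the form $J\psi$. Pairing with $J_n\psi'$ and using (13) gives $(\zeta-H^\pm)\psi=J^*q$, which determines $\psi$.

If the inverses failed to exist or to be bounded, normalizing would give a nonzero limit with $q=0$, which is impossible. This proves (11). The same argument, without the pairing, proves (10).

For the last assertion, a normalized eigenvector has a limit point $J\psi\ne0$. Pair it with $J_n\bar\psi$ and use the bound on $r_n$. ∎

### D. The counterexample

**Theorem V.3.** There are a continuous, compactly supported, symmetric unimodal density on $\mathbb R$ and a symmetric step with finitely many values such that $\rho_k<0$ for all sufficiently large odd $k$. For each such $k$, the same target also has $\rho_k<0$ for a smooth, everywhere positive, symmetric step density.

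*Proof.* Take $b$ and $\zeta_*$ from Lemma V.1. Let $\mathcal C$ be a fixed circle with rightmost point $-D/2$ that encloses the spectrum of $H^+$ below $-D/2$ for all parameters. Let $E_n^0$ and $E_n^1$ be the Riesz projections of $A^+$ for the circles $|z|=\frac12$ and $1+\mathcal C/n$.

On each fiber, define $F_n\in\operatorname{Ran}(Q+\Pi_0)$ by

$$\langle eF_n\rangle=\begin{cases}M(e,E_n^0f),&e\in\operatorname{Ran}Q,\\[2pt]-\frac{\pi^2}8M\big(e,(A^+-1)E_n^1f\big),&e\in\operatorname{Ran}\Pi_0.\end{cases}$$

**Convergence of $F_n$ to $F$.** For the second line, use (11) with $q_n=f/n$ and $J^*y=4\sqrt2/\pi^2$. For the first, $nA^+e$ is bounded and converges in the interior to some $e'\in\operatorname{Ran}Q$. By (10),

$$n(E_n^0e-e)=\frac1{2\pi i}\oint(z-A^+)^{-1}(nA^+e)\frac{dz}z\to\frac1{2\pi i}\oint\frac{e'}{z^2}\,dz=0.$$

Since $\sum p(x)x=2nm+O(1)$ on each line, $M(e,E_n^0f)\to\langle em\rangle$.

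Thus $F_n\to F$ uniformly on a complex neighborhood of each cell. The function $F_n$ is continuous across cells, because it depends only on the sites of positive weight. Cauchy's estimates now show that the Lipschitz constant of $F_n-F$ on the real parameter set tends to zero.

**Exact tuning.** Replace $b_\pm$ by $b_\pm\pm g$ as in Lemma V.1(b). For large $n$, the map $g\mapsto g-F_n$ is a $\frac34$-contraction of that ball on every fiber. Its fixed point $g_n(\vartheta)$ tends to zero uniformly.

The Lipschitz constant of $g_n$ in $\vartheta$ is at most $4\sup\|\partial_\vartheta F(\vartheta,g)\|+o(1)$, where the supremum is over all $\vartheta$ and $\|g\|\le\sup\|g_n\|$. This tends to zero, because $F$ is $C^1$ and $F(\vartheta,0)=0$ for all $\vartheta$.

The equations are invariant under relabeling a fiber and under $x\mapsto-x$. By uniqueness, the fixed points are therefore the values of a single odd periodic function $g_n(\theta)$. We use $b+g_n$ in (3). For large $n$ its derivative is less than $1$ almost everywhere, so the target is symmetric and unimodal. Moreover, $F_n=0$ on every fiber.

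**The first half of (★).** We claim that $E_n^0f=E_n^1f=0$ on all cosets for large $n$. Suppose $E^1_nf\ne0$ along a sequence of cosets, and normalize it in the maximum norm. By compactness and (11), it has a limit point $J\psi\ne0$ with $\psi\in\operatorname{Ran}\Pi$. The equation $F_n=0$ gives $\Pi_0H^+\psi=0$. This is impossible, because $H^+$ is invertible and $\Pi_0$ is injective on $\operatorname{Ran}\Pi$. Similarly, normalizing $E^0_nf\ne0$ would give a nonzero element of $\operatorname{Ran}Q$ orthogonal to $\operatorname{Ran}Q$.

For large $n$, every eigenvalue below $1+\zeta_*/n$ lies inside one of the two circles. Otherwise Lemma V.2 would produce an eigenvalue of $H^+$ in $[-D/2,\zeta_*]$, contrary to Lemma V.1(a). This proves the first half.

**The second half of (★).** By Lemma V.1(c), on a set of fibers of positive measure, $H^-$ has an eigenvector $u$ with eigenvalue $\zeta<\zeta_*$ and $\langle uh\rangle\ne0$. Apply to $J_nu$ the Riesz projection of $A^-$ for a circle about $1+\zeta/n$ of radius $\varepsilon/n$, with $\varepsilon$ small. By (11), the result $\varphi_n$ tends to $Ju$, and $A^-\varphi_n$ is bounded.

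The function $Lf$ is supported on $O(1)$ sites near the ends and equals $L_1f+O(n^{-2})$. At the last two sites on the right, $p\,L_1f$ equals $(1-t)/2$ and $t/2$. On the left it has the opposite sign. Formula (12), with the alternating signs restored, and the convergence of first differences give

$$n\sum_xp\,(Lf)\,\varphi_n\to-\frac{\pi N}{4\sqrt2}\langle uh\rangle\ne0.$$

The two ends add because $2n$ is odd. So $Lf$, and hence $f$, is not orthogonal to this spectral subspace. For large $n$ this holds on a set of cosets of positive measure, which completes the proof of (★).

**Conclusion.** Fix such an $n$, and put $\lambda_*=1-(1+\zeta_*/n)/\nu>0$. By (★), $\mu$ is supported on $[-1,\lambda_*]$ and gives positive mass to $[-1,-\lambda']$ for some $\lambda'>\lambda_*$. Therefore

$$\rho_k\le\lambda_*^k-\mu([-1,-\lambda'])\,(\lambda')^k<0$$

for all large odd $k$.

Finally, $p$ is continuous with compact support, so $\mathbb E[X_0X_k\mid Z_1,\dots,Z_k]$ is a bounded continuous function of the proposed steps. For fixed $k$, adding a sufficiently small independent Gaussian to $Z$ therefore preserves $\rho_k<0$. ∎

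## VI. Concluding Remarks and Future Work

For symmetric unimodal steps, the unit-lag theorem of [3] extends to all lags, all dimensions and all targets of finite variance, with a sharp unit-lag constant. For arbitrary symmetric steps it extends to all lags for log-concave Gaussian scale mixtures, but not for all symmetric unimodal targets.

Theorem V.3 is an existence result and gives no numerical value for the first negative lag. Finding the smallest possible lag for symmetric unimodal targets remains open, as does the question whether log-concavity alone suffices for positivity at all lags.
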